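\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sgn}{\operatorname{sign}}

\begin{document}

\title{Minimal Dimension of Krasulina-Type Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{PCA, stochastic approximation, interior eigenvector, lower bound, elicitation complexity, waist inequality}

\begin{abstract}
Online principal component analysis (PCA) estimates eigenvectors of an unknown $d\times d$ covariance matrix from i.i.d.\ vectors that are seen once. Krasulina's scheme finds the smallest or the largest one with a state of dimension $d-1$. We determine how far this extends to the $k$-th eigenvector. Take any stochastic approximation scheme, gradient or not, whose stable equilibria all give the $k$-th eigenvector and persist as long as the $k$-th eigenvalue is simple. We prove that its state has dimension at least $D/64$, where $D=k(d-k+1)-1$, and at least $(1-o(1))kd$ when $k=o(d)$. For stochastic gradient schemes the least dimension is exactly $D$ for the eigenvector and exactly $D+1$ for the eigenvalue.
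\end{abstract}

\maketitle

\section{Introduction}

Let $X_1,X_2,\dots$ be i.i.d.\ centered vectors in $\R^d$, $d\ge2$, with law $P$ and covariance $\Sigma$. Write $\lambda_1\le\dots\le\lambda_d$ for the eigenvalues of $\Sigma$ and $\theta_1,\dots,\theta_d$ for its eigenvectors. Krasulina \cite{Kra} estimates $\theta_1$ by the recursion
\begin{equation}\label{SA}
V_{n+1}=V_n-\gamma_{n+1}\,\xi(V_n,X_{n+1}),
\end{equation}
where $\sum\gamma_n=\infty$, $\sum\gamma_n^2<\infty$ and
\begin{equation}\label{kras}
\xi(V,X)=\langle X,V\rangle X-\frac{\langle X,V\rangle^2}{\|V\|^2}\,V .
\end{equation}
Its appeal is that it keeps one vector, while offline PCA keeps a matrix. Chen \cite{Chen} studies its rate under the single spectral condition $\lambda_1<\lambda_2$, and reaches $\theta_d$ by a change of sign. That paper closes by pointing out that its argument does not reach the remaining eigenvalues. We ask whether some other choice of $\xi$ in \eqref{SA}, with auxiliary variables if needed, can reach $\theta_k$ or $\lambda_k$ with a state of size $O(d)$.

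Many online estimators have the form \eqref{SA}. The updates of Oja and Karhunen \cite{OK} and of Weng, Zhang and Hwang \cite{Weng} find an extreme eigenvector with one vector. Rates for Oja's method are given in \cite{BDF,Jain,PRS}. To go $k$ places into the spectrum, deflation \cite{Sanger}, matrix flows \cite{Brockett} and block updates \cite{AL} all carry at least $k$ vectors. This is unavoidable if all $k$ eigenvectors are wanted. If only $\theta_k$ is wanted, the size of the output forces only $d-1$ coordinates, and for $\lambda_k$ it forces only one.

There are also memory lower bounds for PCA. Shamir \cite{Shamir} treats sparse leading eigenvectors, and Price and Xun \cite{PX} treat the leading eigenvector of an adversarial stream. These results do not concern the position $k$.

The closest earlier work is on elicitation complexity, which counts the parameters that a loss function needs for its minimizer to determine a given statistic. Its basic tool is Osband's observation \cite{Osband} that the laws sharing a minimizer form a convex set. Frongillo and Kash \cite{FK} obtain tight bounds for statistics that are minima of expected losses, as $\lambda_1$ is. An interior eigenvalue is neither concave nor convex in $P$, so it is not of this kind. Frongillo \cite{Fro} shows that the top or bottom $k$ eigenvectors can be elicited jointly, and that eigenvalues cannot be elicited directly. We know of no earlier lower bound for $\theta_k$ or $\lambda_k$ that grows faster than $d$, even for gradient schemes.

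\medskip

In this paper we show that the required dimension has order $k(d-k+1)$, and we find it exactly for gradient schemes. The main difficulty lies in the schemes that minimize no loss, since Osband's convexity fails for them.

\medskip

\noindent\textbf{Notations:} $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. $\Sym(p)$ is the space of real symmetric $p\times p$ matrices, ordered by $\preceq$. For $H\in\Sym(d)$, $\lambda_k(H)$ is the $k$-th smallest eigenvalue. When it is simple, its eigenvector $\theta_k(H)$ is regarded as a point of the projective space $\R\mathrm{P}^{d-1}$. Throughout,
$$
\kappa=\min(k-1,d-k),\quad b=\max(k-1,d-k),\quad D=d-1+\kappa b=k(d-k+1)-1.
$$

\section{Main Results}

Let $\mathcal P$ be a convex class of centered laws on $\R^d$ with finite second moments, in which every positive definite matrix occurs as a covariance. The bounded centered laws will do, and so will the finite mixtures of centered Gaussians. Call $P\in\mathcal P$ \emph{admissible} if $\lambda_k$ is simple.

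A \emph{scheme of dimension $m$} consists of a smooth $m$-manifold $M$ without boundary, an update direction $\xi(V,X)\in T_VM$, and a $C^1$ output map. The output is $\hat\theta:M\to\R\mathrm P^{d-1}$ in a scheme for $\theta_k$, and $\hat\lambda:M\to\R$ in a scheme for $\lambda_k$. The step \eqref{SA} is taken along any retraction, such as normalization on a sphere. The dependence of $\xi$ on $X$ is arbitrary. We only require that the mean field
$$F_P(V)=E_P[\xi(V,X)]$$
exist and be $C^1$ in $V$ for every $P\in\mathcal P$. A \emph{sink} of $P$ is a zero $V$ of $F_P$ at which all eigenvalues of the Jacobian $F_P'(V)$ have positive real part. The scheme is \emph{regular} if the following two conditions hold.

\begin{itemize}
\item[(A1)] Every admissible $P$ has a sink, and the output at each of its sinks is $\theta_k$ (respectively $\lambda_k$).
\item[(A2)] If $P_j\to P$ with $P$ admissible, and $V_j$ is a sink of $P_j$, then a subsequence of $V_j$ converges to a sink of $P$.
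\end{itemize}
Here $P_j\to P$ means that these laws are mixtures of the same finitely many members of $\mathcal P$ and that the weights converge.

Condition (A1) is the usual requirement for consistency, since a sink captures nearby iterates with positive probability \cite{Ben}. Condition (A2) says that stability is lost only when a gap next to $\lambda_k$ closes. It holds if $M$ is compact and, for admissible $P$, each zero of $F_P$ is either a sink or linearly unstable. This dichotomy is the standard setting for convergence proofs \cite{Ben,Pem}. The direction $V_n/\|V_n\|$ in \eqref{kras} is a regular scheme for $\theta_1$, of dimension $d-1$.

\begin{theorem}\label{main}
Every regular scheme for $\theta_k$ has dimension
$$
m\ge \frac{D}{64}\qquad\text{and}\qquad m\ge D-7\kappa\sqrt{(\kappa+1)d}.
$$
For a regular scheme for $\lambda_k$, both bounds hold with $m+d-2$ in place of $m$.
\end{theorem}

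Call a scheme a \emph{gradient scheme} if $F_P$ is the gradient of a $C^2$ risk $R_P(V)=E_P[\ell(V,X)]$, for some fixed Riemannian metric on $M$. For these the answer is exact.

\begin{theorem}\label{exact}
For all $1\le k\le d$, the least dimension of a regular gradient scheme is $k(d-k+1)-1$ for $\theta_k$, and $k(d-k+1)$ for $\lambda_k$.
\end{theorem}

Together the two theorems answer the question of the introduction.

\begin{corollary}
As $d\to\infty$, a regular scheme of dimension $O(d)$ for $\theta_k$, or for $\lambda_k$, exists if and only if $\min(k,d-k)$ stays bounded. If $k=o(d)$, the least dimension of a regular scheme for $\theta_k$ is $(1+o(1))kd$. For the median eigenvalue alone, the least dimension has order $d^2$.
\end{corollary}

For gradient methods one can also drop (A2) and allow a constant error, at the price of a logarithm. In the next statement the estimate $\hat\lambda(V,P)$ is any function that is affine in $P$. It may be a number $\hat\lambda(V)$, or the Rayleigh quotient of a vector $\hat\theta(V)$ as in the proofs of \cite{Chen}.

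\begin{theorem}\label{robust}
Let $R_P(V)=E_P[\ell(V,X)]$ for $V\in\R^m$, and let $\alpha,\varepsilon,\Lambda>0$. Suppose that for every $P\in\mathcal P$ with $I\preceq\Sigma\preceq3I$:
\begin{enumerate}
\item $R_P$ is $C^2$ and has a local minimum in the unit ball, and its gradient and Hessian are $\Lambda$-Lipschitz on that ball;
\item every $V$ in that ball with $\|\nabla R_P(V)\|\le\varepsilon$ and $\nabla^2R_P(V)\succeq-\varepsilon I$ satisfies $|\hat\lambda(V,P)-\lambda_k|\le\alpha$.
\end{enumerate}
Then
$$m\ge k(d-k)\,\frac{\log(1/(36\alpha))}{2\log(1+2\Lambda/\varepsilon)}.$$
\end{theorem}

\section{Proof of the Theorems}

The idea behind Theorem \ref{main} is as follows. Fix a state $V$ and vary the covariance. Keeping $V$ a zero costs $m$ linear conditions. Failure of stability is witnessed by one eigenvector of the Jacobian, and keeping this witness costs $2m$ more. Push one eigenvalue across $\lambda_k$ from below. The output is now wrong, so a witness exists. If $m$ is small, we can keep the witness while pushing another eigenvalue across from above. The output is then right again, and (A2) forces $V$ to be a sink, against the witness. A waist inequality supplies a state at which the first push is possible.

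We begin with a fact from linear algebra, which will let us move one eigenvalue at a time.

\begin{lemma}\label{simple}
Every subspace $\mathcal T\subset\Sym(p)$ with $\dim\mathcal T>p^2/4$ contains a matrix $E$ such that $-I\preceq E\preceq2I$ and $-1$ is a simple eigenvalue of $E$.
\end{lemma}

\begin{proof}
We use induction on $p$. The case $p=0$ is vacuous and $p=1$ is clear. The set
$$\mathcal O=\{E\in\mathcal T:\lambda_{\min}(E)<0,\ \lambda_{\max}(E)<2|\lambda_{\min}(E)|\}$$
is open in $\mathcal T$, and contains $E$ or $-E$ for each nonzero $E\in\mathcal T$. Choose $E_0\in\mathcal O$ whose least eigenvalue has the smallest multiplicity $j$, and scale that eigenvalue to $-1$. If $j=1$ we are done.

Let $j\ge2$. Write matrices in blocks, with index $1$ for this eigenspace and index $2$ for its orthogonal complement. For $E\in\mathcal T$ and small $t$, the least eigenvalue $\lambda(t)$ of $E_0+tE$ has multiplicity at least $j$. The $22$-block $N(t)$ of $E_0+tE-\lambda(t)I$ tends to $N(0)\succ0$. Its Schur complement must therefore vanish:
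$$tE_{11}-t^2E_{12}N(t)^{-1}E_{21}=(1+\lambda(t))I.$$
Letting $t\to0$ shows that $E_{11}$, and then $E_{12}N(0)^{-1}E_{21}$, are scalar matrices.

Take orthonormal $u_1,u_2$ in the eigenspace. As $E$ ranges over $\mathcal T$, the pairs $(y_1,y_2)=(E_{21}u_1,E_{21}u_2)$ form a subspace of $\R^{2(p-j)}$ on which the nondegenerate quadratic form $y_1^TN(0)^{-1}y_2$ vanishes. Its dimension is at most $p-j$. So $E\mapsto(Eu_1,Eu_2)$ has rank at most $p-j+1\le p-1$. Its kernel consists of matrices supported on $\{u_1,u_2\}^\perp$, and has dimension greater than $p^2/4-(p-1)=(p-2)^2/4$. The induction hypothesis applies to this kernel.
\end{proof}

Now fix a regular scheme. We restrict it to a family of laws that is affine in the covariance. Choose members of $\mathcal P$ whose covariances are the vertices of a simplex in $\Sym(d)$ with $I$ in its interior. Fix $\delta\ne0$ so small that $I+\delta H$ lies in this simplex whenever $\|H\|<4^d$. Let $F_H$ be the mean field of the mixture with covariance $I+\delta H$. It is affine in $H$ and jointly $C^1$ in $(H,V)$.

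After rescaling $\hat\lambda$, the scheme estimates an eigenvector or eigenvalue of $H$. Changing the sign of $\delta$ exchanges the indices $k$ and $d+1-k$. We may therefore assume that $\kappa=k-1$ and $b=d-k$. Put
$$
U=\{H:\|H\|<4^d,\ \lambda_k(H)\text{ is simple}\},\qquad
S_V=\{H:\|H\|<4^d,\ V\text{ is a sink of }F_H\}.
$$

\begin{lemma}\label{cover}
(1) $S_V\subset U$. If $S_V\neq\emptyset$, the output map is a submersion at $V$.

(2) The projection of $\{(H,V):H\in S_V\}$ onto $U$ is a finite covering map.

(3) If a path in $U$ meets $S_V$, and $F_H(V)=0$ along it, then it lies in $S_V$.
\end{lemma}

\begin{proof}
(1) Let $H_0\in S_V$. The implicit function theorem gives a $C^1$ branch of sinks $V(H)$ near $H_0$, with $V(H_0)=V$. By (A1), for $H\in U$ near $H_0$, either $\theta_k(H)=\hat\theta(V(H))$, or $\lambda_k(H)=\hat\lambda(V(H))$. In the second case $\theta_k\theta_k^T$ is the gradient of $H\mapsto\hat\lambda(V(H))$. So in both cases $\theta_k\theta_k^T$ has a limit as $H\to H_0$ in $U$.

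If $\lambda_k(H_0)$ were multiple, every direction in its eigenspace would equal $\theta_k(H)$ for some $H\in U$ arbitrarily close to $H_0$. Hence $H_0\in U$. Since $\theta_k$ and $\lambda_k$ are submersions on $U$, the chain rule gives the second claim.

(2) The projection is a local homeomorphism by the implicit function theorem. It is onto by (A1) and proper by (A2).

(3) The set of times at which the path is in $S_V$ is open by continuity of the Jacobian, and closed by (A2).
\end{proof}

Next, fix an integer $1\le a\le\kappa$ and consider the matrices
$$
H=\diag(-I_{\kappa-a},\,0,\,B),\qquad
B=(A,Y,C):=\begin{pmatrix}A&Y\\Y^T&C\end{pmatrix},
$$
with $A\in\Sym(a)$, $Y\in\R^{a\times b}$ and $C\in\Sym(b)$. We identify $H$ with $B$. Let $e$ be the coordinate vector of the $1\times1$ zero block. Call $B$ \emph{good} if it is invertible and has exactly $a$ negative eigenvalues. In that case $\lambda_k(H)=0$ is simple and $\theta_k(H)=e$. When $C\succ0$, $B$ is good if and only if its Schur complement $Z=A-YC^{-1}Y^T$ is negative definite.

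Fix a state $V$ that is a sink for some good $B$, and let $S$ be the set of all $B$ in $S_V$. The equation $F_B(V)=0$ defines an affine subspace $L\supset S$ of $\Sym(a+b)$. Its direction space $T$ has codimension at most $m$. For matrices of norm less than $4^d$ we have two facts.

\begin{itemize}
\item[(S1)] A path of good matrices in $L$ that meets $S$ lies in $S$.
\item[(S2)] If $B\in L$ is invertible with exactly $a-1$ negative eigenvalues, there is a subspace $T'\subset T$, of codimension at most $3m$ in $\Sym(a+b)$, with $(B+T')\cap S=\emptyset$.
\end{itemize}
The first is Lemma \ref{cover}(3). For the second, note that $\lambda_k(H)>0$ and that its eigenspace is orthogonal to $e$. The output at $V$ is $e$ or $0$, so $B\notin S$ by (A1) and Lemma \ref{cover}(1). Thus $F_B'(V)y=\zeta y$ for some nonzero $y\in\mathbb C^m$ and some $\zeta$ with $\operatorname{Re}\zeta\le0$. For fixed $y$ and $\zeta$, these are $2m$ real affine equations on $L$, and none of their solutions is in $S$.

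Define
$$p=\lceil\sqrt{12m}\,\rceil,\qquad T_0=\{G\in\R^{a\times b}:(0,G,0)\in T\},$$
and let $W\subset\R^a$ be the span of all vectors $w$ with
\begin{equation}\label{W}
\dim\{G^Tw:G\in T_0\}<p+2a .
\end{equation}
An \emph{exit} is a line $B(t)=(A(t),Y(t),C)$ in $L$, with constant $C\succ0$ and Schur complement $Z(t)$, such that:
\begin{itemize}
\item $B(t)\in S$ and $Z(t)\prec0$ for all small $t<0$;
\item $K=\ker Z(0)$ is nonzero, $Z'(0)$ is positive definite on $K$, and $K\cap W=\{0\}$.
\end{itemize}
The next lemma is the central step.

\begin{lemma}\label{exit}
There is no exit with $\|B(0)\|\le2$.
\end{lemma}

\begin{proof}
Suppose there is one. Among all exits satisfying $\|B(0)\|\le2\cdot4^{a-j}$, where $j=\dim K$, choose one with the least $j$.

\emph{A family of perturbations.} Fix a nonzero $w\in K$. Since $w\notin W$, \eqref{W} fails. As $Y(t)$ is affine in $t$, the space $\{G^Tw:G\in T_0\}$ contains a $p$-dimensional subspace $\mathcal Y$ annihilated by $Y(t)C^{-1}$ for all $t$. Let $Q\in\R^{b\times p}$ have orthonormal columns spanning $C^{-1/2}\mathcal Y$. Choose a linear map $u\mapsto G_u$ from $\R^p$ to $T_0$ with $G_u^Tw=C^{1/2}Qu$. For unit vectors $u$ put
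$$z_u=C^{-1/2}Qu,\qquad g_u=G_uz_u,\qquad\text{so that}\quad w^Tg_u=1 .$$

Fix a small $t_1>0$ such that $B(t)\in S$ and $Z(t)\prec0$ on $[-t_1,0)$. If $j\ge2$, set $T'=T$. If $j=1$, then $Z(0)-g_ug_u^T\prec0$ for every unit $u$. By compactness we may then take $t_1$ so small that
\begin{equation}\label{t1}
Z(t)-g_ug_u^T\prec0\qquad\text{for all }|t|\le t_1\text{ and }\|u\|=1,
\end{equation}
and so that $Z(t_1)$ is invertible with exactly one positive eigenvalue. In this case let $T'$ be given by (S2) for $B(t_1)$.

The matrices $E\in\Sym(p)$ with $(0,0,C^{1/2}QEQ^TC^{1/2})\in T'$ form a space of dimension at least $p(p+1)/2-3m>p^2/4$. Take $E$ in this space as in Lemma \ref{simple}, and let $u$ be a unit eigenvector for $-1$. Write $G,z,g$ for $G_u,z_u,g_u$, and set
$$
C_\tau=C+(1-\tau)C^{1/2}QEQ^TC^{1/2},\qquad
B(t,\eta,\tau)=(A(t),\,Y(t)+\eta G,\,C_\tau)\in L .
$$
We have $\|C_\tau-C\|\le2|1-\tau|\,\|B(0)\|$. So, once $t_1$ and the parameter $\sigma$ below are small, every matrix that we use has norm less than $4\|B(0)\|<4^d$.

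For $0<\tau\le1$ we have $C_\tau\succ0$. For small $\tau\neq0$,
$$\det C_\tau=\tau c(\tau),\qquad C_\tau^{-1}=\tau^{-1}zz^T+N_\tau,$$
where $c$ and $N_\tau$ are continuous near $0$ and $c(0)>0$. Moreover $Y(t)C_\tau^{-1}=Y(t)C^{-1}$ whenever $C_\tau$ is invertible, because $Y(t)C^{-1/2}Q=0$. Hence the Schur complement of $B(t,\eta,\tau)$ equals
\begin{equation}\label{schur}
\widetilde Z-\frac{\eta^2}{\tau}gg^T,
\end{equation}
where
$$\widetilde Z=Z(t)-\eta\big(GC^{-1}Y(t)^T+Y(t)C^{-1}G^T\big)-\eta^2GN_\tau G^T .$$
The difference $\widetilde Z-Z(t)$ and its $t$-derivative are $O(\eta)$, uniformly for $|t|\le t_1$ and small $\tau$.

Let $\sigma>0$ be small. Start at $B(-t_1,0,1)=B(-t_1)\in S$. Decrease $\tau$ to $\sigma$, which does not change the Schur complement. Then increase $\eta$ to $\sqrt\sigma$, which keeps it negative definite by \eqref{schur}. By (S1),
\begin{equation}\label{start}
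B(-t_1,\sqrt\sigma,\sigma)\in S .
\end{equation}
Let $Z_\sigma(t)$ be the Schur complement along the line $t\mapsto B(t,\sqrt\sigma,\sigma)$. As $\sigma\to0$, it converges in $C^1[-t_1,t_1]$ to $Z_*(t)=Z(t)-gg^T$.

\emph{The case $j\ge2$.} We have $Z_*\prec0$ on $[-t_1,0)$. The kernel of $Z_*(0)$ is $K\cap g^\perp$, which has dimension $j-1\ge1$. For nonzero $y$ in it, $y^TZ_*(t)y>0$ for small $t>0$. So the first time $t_\sigma>-t_1$ at which $Z_\sigma$ is singular exists and tends to $0$. Unit vectors in $K_\sigma=\ker Z_\sigma(t_\sigma)$ can accumulate only in $K\cap g^\perp$. Hence, for small $\sigma$, we have $\dim K_\sigma\le j-1$ and $K_\sigma\cap W=\{0\}$, and $Z_\sigma'(t_\sigma)$ is positive definite on $K_\sigma$. By \eqref{start} and (S1), the line is in $S$ on $[-t_1,t_\sigma)$. After a shift of time it is an exit with a smaller kernel, and with norm at most $4\|B(0)\|$. This contradicts the choice of $j$.

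\emph{The case $j=1$.} By \eqref{t1}, $Z_\sigma\prec0$ on $[-t_1,t_1]$ for small $\sigma$. Thus $B(t_1,\sqrt\sigma,\sigma)$ is good and lies in $S$. The matrices $Z(t_1)$ and $Z(t_1)-gg^T$ have determinants of opposite signs, so $g^TZ(t_1)^{-1}g>1$. For small $\sigma$ it follows that, at $t=t_1$, the matrix $\widetilde Z$ is invertible and $g^T\widetilde Z^{-1}g>1$ for all $0\le\eta\le\sqrt\sigma$ and $|\tau|\le\sigma$. By \eqref{schur}, and by continuity at $\tau=0$,
$$
\det B(t_1,\eta,\tau)=c(\tau)\,\det\widetilde Z\cdot\big(\tau-\eta^2g^T\widetilde Z^{-1}g\big).
$$
Decrease $\tau$ from $\sigma$ to $-\sigma$ with $\eta=\sqrt\sigma$, and then decrease $\eta$ to $0$. The last factor is negative throughout. So the matrix remains invertible, and therefore good. By (S1), $B(t_1,0,-\sigma)\in S$. But this matrix belongs to $B(t_1)+T'$, which contradicts (S2).
\end{proof}

We apply this to good matrices that are almost singular. For $0<\varepsilon\le1$ and $\|Y\|_F\le1$, let
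$$B_\varepsilon(Y)=(YY^T-\varepsilon I,\ Y,\ I).$$
This matrix is good and has norm at most $2$. A single state can serve only a thin set of such matrices.

\begin{lemma}\label{thin}
Let $q=a(a+1)/2+a(p+2a-1)$. For every $V\in M$, the set $\Phi=\{Y:\|Y\|_F\le1,\ B_\varepsilon(Y)\in S_V\}$ is covered by $c_q\varepsilon^{-q/2}$ sets of Frobenius diameter at most $2\sqrt{a\varepsilon}$. The constant $c_q$ depends only on $q$.
\end{lemma}

\begin{proof}
We may assume $\Phi\ne\emptyset$ and use the notation above. Let $\Pi$ be the orthogonal projection onto $W$. Take $Y_1,Y_2\in\Phi$ and put $\Delta=Y_2-Y_1$. The segment $(1-t)B_\varepsilon(Y_1)+tB_\varepsilon(Y_2)$ lies in $L$, and its Schur complement is
$$Z(t)=t(1-t)\Delta\Delta^T-\varepsilon I .$$
Suppose $\|\Delta\|>2\sqrt\varepsilon$. Then $Z$ first becomes singular at some $t_*\in(0,1/2)$. Its kernel $K$ there is the top eigenspace of $\Delta\Delta^T$, and $Z'(t_*)$ is positive definite on $K$. By (S1) the segment is in $S$ before $t_*$. Lemma \ref{exit} now forces $K\cap W\ne\{0\}$, so that $\|\Pi\Delta\|=\|\Delta\|$. In all cases,
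\begin{equation}\label{graph}
\|\Delta\|\le\max\big(2\sqrt\varepsilon,\ \|\Pi\Delta\|\big).
\end{equation}

The difference $\Delta$ lies in $T_1=\{G:(A,G,0)\in T\text{ for some }A\}$, and $T_0$ has codimension at most $a(a+1)/2$ in $T_1$. Since $W$ has a basis of vectors satisfying \eqref{W}, we have $\dim\Pi T_0\le a(p+2a-1)$. So $\Pi\Phi$ has diameter at most $2$ and lies in an affine space of dimension at most $q$. Cover it by $c_q\varepsilon^{-q/2}$ sets of Frobenius diameter at most $\sqrt\varepsilon$. By \eqref{graph}, their preimages in $\Phi$ have the required diameter.
\end{proof}

On the other hand, some state must serve a thick set. We use Gromov's waist inequality \cite{Gromov}, in the form for manifolds proved by Karasev and Volovikov \cite[Theorem 1.1]{KV}: \emph{if $f$ is a continuous map from the unit sphere $\mathbb S^N$ to a manifold of dimension $r<N$, then $f$ has a fiber whose $t$-neighborhood has, for every $t>0$, at least the volume of the $t$-neighborhood of an equatorial $\mathbb S^{N-r}$.}

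\begin{proof}[Proof of Theorem \ref{main}]
Let $m_0=d-1$ in a scheme for $\theta_k$, and $m_0=1$ in a scheme for $\lambda_k$. Let $M_0$ be the set of states at which the output map is a submersion and takes the value $e$ (respectively $0$). It is a manifold of dimension $r=m-m_0$, and $r\ge0$ by Lemma \ref{cover}(1).

The ball $\{\|Y\|_F\le1\}$ is simply connected. By Lemma \ref{cover}(2), we can therefore choose a sink $f_\varepsilon(Y)\in M_0$ of $B_\varepsilon(Y)$ continuously in $Y$. Restrict $f_\varepsilon$ to the boundary sphere, which has dimension $N=ab-1$.

If $r<N$, the waist inequality gives a fiber whose $\sqrt\varepsilon$-neighborhood has volume at least $c\varepsilon^{r/2}$. By Lemma \ref{thin}, this volume is at most $c'\varepsilon^{(N-q)/2}$. The constants $c,c'>0$ do not depend on $\varepsilon$. Letting $\varepsilon\to0$ gives $r\ge N-q$, which is also true if $r\ge N$. Since $p-1\le\sqrt{12m}$ and $1+a(a+1)/2\le2a^2$, we obtain
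\begin{equation}\label{key}
m\ge m_0+a\big(b-\sqrt{12m}-4a\big)\qquad\text{for }a=0,1,\dots,\kappa .
\end{equation}
The case $a=0$ is the inequality $r\ge0$. If \eqref{key} holds with $m_0=1$, then $m+d-2$ satisfies it with $m_0=d-1$. So it remains to treat $m_0=d-1$.

For the second bound we may assume $m\le D\le(\kappa+1)d$. As $\kappa\le d/2$,
$$\sqrt{12m}+4\kappa\le(\sqrt{12}+\sqrt8)\sqrt{(\kappa+1)d}\le7\sqrt{(\kappa+1)d},$$
and we take $a=\kappa$ in \eqref{key}.

For the first bound, suppose first that $\sqrt{12m}\ge b/2$. Then $48m\ge\kappa b$, and $m\ge d-1$ gives $49m\ge D$. Otherwise take $a=\min(\kappa,\lfloor b/16\rfloor)\ge\kappa/16-1$. This gives
$$m\ge d-1+\frac{ab}4\ge d-1-\frac b4+\frac{\kappa b}{64}\ge\frac D{64}.\qedhere$$
\end{proof}

For gradient schemes Osband's convexity is available. We combine it with the classical approximation of a compact space by nerves, from dimension theory.

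\begin{proof}[Proof of the lower bounds in Theorem \ref{exact}]
In a gradient scheme, $V$ is a sink exactly when the risk has zero gradient and positive definite Hessian at $V$. So each $S_V$ is convex. This is the only property of gradient schemes that we use.

Let $\mathcal F\subset U$ be the flag manifold of all matrices orthogonally similar to $\diag(-I_{k-1},0,I_{d-k})$. It is a closed manifold of dimension $D$, and $\rho(H)=\sgn(H-\lambda_k(H)I)$ retracts $U$ onto it. Let $\pi:\widetilde{\mathcal F}\to\mathcal F$ be the restriction of the covering in Lemma \ref{cover}(2), and put $f(H,V)=V$. Let $m'=m$ in a scheme for $\theta_k$, and $m'=m-1$ in a scheme for $\lambda_k$. The compact set $\mathcal V=f(\widetilde{\mathcal F})$ has covering dimension at most $m'$, because in the second case it lies in $M_0$. Suppose that $m'<D$.

For $V\in\mathcal V$, the convex hull of $\pi(f^{-1}V)$ is a compact subset of $S_V\subset U$. It therefore has a convex open neighborhood $U_V\subset U$. By compactness, $V$ has an open neighborhood $O_V$ in $\mathcal V$ with $\pi(f^{-1}O_V)\subset U_V$. Choose a finite cover of $\mathcal V$ by nonempty open sets $O_i$, with multiplicity at most $m'+1$. Take it so fine that the members containing any given point all lie in one $O_V$.

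The nerve $\mathcal N$ of this cover has dimension at most $m'$, and a partition of unity gives a map $\varphi:\mathcal V\to\mathcal N$. Send the vertex $i$ to a point of $\pi(f^{-1}O_i)$ and extend affinely to a map $\psi$ on $\mathcal N$. Each simplex is mapped into some $U_V$. For each $x\in\widetilde{\mathcal F}$, the points $\pi(x)$ and $\psi\varphi f(x)$ lie in a common $U_V$. Applying $\rho$ to the segment between them gives a homotopy from $\pi$ to $\rho\psi\varphi f$.

Lift this homotopy through $\pi$, starting from the identity of $\widetilde{\mathcal F}$. It ends at a map $h$ with $\pi h=\rho\psi\varphi f$. Thus $h$ factors through
$$\{(s,x)\in\mathcal N\times\widetilde{\mathcal F}:\rho\psi(s)=\pi(x)\}.$$
This space is a finite covering of $\mathcal N$, hence a complex of dimension less than $D$. So $h$ is zero on the nonzero group $H_D(\widetilde{\mathcal F};\mathbb Z/2)$. This is impossible for a map homotopic to the identity.
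\end{proof}

The last theorem needs only a packing argument.

\begin{proof}[Proof of Theorem \ref{robust}]
We may assume $k<d$ and $t:=6\sqrt\alpha<1$. By volume comparison, the operator norm unit ball of $\R^{k\times(d-k)}$ contains at least $t^{-k(d-k)}$ points at mutual distance at least $t$. For each such $Y$, choose $P_Y\in\mathcal P$ with covariance $I+(YY^T,Y,I)$, in the block notation above. Its spectrum lies in $[1,3]$, and $\lambda_k=1$.

Take an $(\varepsilon/\Lambda)$-net of the unit ball of $\R^m$ with at most $(1+2\Lambda/\varepsilon)^m$ points. By (1), for each $P_Y$ some net point satisfies the two derivative conditions in (2). It suffices to show that different points $Y_1,Y_2$ cannot share a net point.

If they did, that point would satisfy the same conditions for $(P_{Y_1}+P_{Y_2})/2$. Since $\hat\lambda$ is affine in $P$, this mixture would have $\lambda_k\le1+2\alpha$. However, with $\Delta=Y_2-Y_1$, its covariance is
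$$
I+J\diag(\Delta\Delta^T/4,\ I)J^T,\qquad J=\begin{pmatrix}I&(Y_1+Y_2)/2\\0&I\end{pmatrix}.
$$
The middle factor has at least $d-k+1$ eigenvalues of size at least $t^2/4$, and $\|J^{-1}\|\le2$. Hence $\lambda_k\ge1+t^2/16>1+2\alpha$, a contradiction.
\end{proof}

\section{Examples}

The first two examples attain the bounds of Theorem \ref{exact} and complete its proof. They are built from known ingredients.

\medskip
\noindent\textbf{The eigenvector in dimension $D$.} Take $M=\mathcal F$, $\ell(V,X)=-\langle VX,X\rangle$ and $\hat\theta(V)=\ker V$. For a suitable invariant metric, the scheme is a stochastic form of Brockett's flow \cite{Brockett}:
$$
V_{n+1}=e^{\gamma_{n+1}\Omega_n}V_ne^{-\gamma_{n+1}\Omega_n},\qquad
\Omega_n=X_{n+1}X_{n+1}^TV_n-V_nX_{n+1}X_{n+1}^T .
$$
The risk $-\tr(V\Sigma)$ is critical exactly when $V$ commutes with $\Sigma$. In a common eigenbasis write $V=\diag(\nu_i)$ and $\Sigma=\diag(\sigma_i)$. For skew $\Omega$, the second derivative of the risk along $e^{t\Omega}Ve^{-t\Omega}$ is
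\begin{equation}\label{hess}
2\sum_{i<j}\Omega_{ij}^2(\nu_i-\nu_j)(\sigma_i-\sigma_j).
\end{equation}
So $V$ is a sink if and only if $\sigma_i<\sigma_j$ whenever $\nu_i<\nu_j$. This means that $P$ is admissible and $V=\sgn(\Sigma-\lambda_kI)$. The sink is unique and continuous in $\Sigma$, which gives (A1) and (A2). For $k=1$ we have $V=I-vv^T$, and the risk is Krasulina's Rayleigh quotient $\langle\Sigma v,v\rangle$ up to a constant.

\medskip
\noindent\textbf{The eigenvalue in dimension $D+1$.} We add one coordinate by the device of Fissler and Ziegel \cite{FZ} and Frongillo and Kash \cite{FK}. Let $M=\mathcal F\times\R$, $\hat\lambda(V,s)=s$, $h(s)=-\tanh s$ and
$$
\ell((V,s),X)=-\langle VX,X\rangle+h(s)\big(\langle(I-V^2)X,X\rangle-s\big)+\int_0^sh(t)\,dt .
$$
For fixed $s$, the risk is the previous one with the eigenvalue $0$ of $V$ replaced by $\tanh s\in(-1,1)$, up to a constant. So the critical points in $V$ and the signs in \eqref{hess} are unchanged. The $s$-derivative of the risk is $h'(s)(\mu(V)-s)$, where $\mu(V)=\tr((I-V^2)\Sigma)$. At a critical point $s=\mu(V)$ and $\mu$ is stationary. The mixed second derivatives therefore vanish, and the second $s$-derivative is $-h'(s)>0$. Hence the only sink is $(\sgn(\Sigma-\lambda_kI),\lambda_k)$, and the scheme is regular.

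\medskip
\noindent\textbf{Stability without selection.} It is cheap to make an interior eigenvector stable. Let $M=\mathbb S^{d-1}\times\R^d$, $\Pi_v=I-vv^T$ and
$$
\xi((v,w),X)=\big(\Pi_v(XX^T-\langle X,v\rangle^2I)w,\ \ w-\Pi_vXX^Tv\big).
$$
This is an online form of the folded spectrum method \cite{WZ}. At $(\theta_j,0)$ the Jacobian splits into the scalar $1$ and the blocks $\left(\begin{smallmatrix}0&\beta_i\\-\beta_i&1\end{smallmatrix}\right)$, where $\beta_i=\lambda_i-\lambda_j$ and $i\ne j$. So \emph{every} eigenvector with a simple eigenvalue gives a sink, in dimension $2d-1$. This shows that the sets $S_V$ of a non-gradient scheme need not be convex. It also shows that the cost in Theorem \ref{main} comes from rejecting the eigenvectors with the wrong index.

\section{Conclusion}

Among regular schemes, the $O(d)$ storage of Krasulina's estimator is available only within a bounded number of places from the two ends of the spectrum. Table \ref{tab} collects the bounds. Some questions remain.

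\begin{table}[ht]
\centering
\caption{Least dimension of a regular scheme for $\theta_k$.}\label{tab}
\begin{tabular}{|c|c|c|}
\hline
Index&Gradient schemes&All schemes\\
\hline
$k=1$ or $k=d$&$d-1$&$d-1$\\
\hline
$k=o(d)$&$k(d-k+1)-1$&$(1+o(1))kd$\\
\hline
any $k$&$k(d-k+1)-1$&$\Theta(k(d-k+1))$\\
\hline
\end{tabular}
\end{table}

\begin{enumerate}
\item In the middle of the spectrum, Theorem \ref{main} leaves a constant factor. We do not know whether any regular scheme for $\theta_k$ has dimension less than $D$.

\item As in \cite{Chen}, a regular scheme must work whenever the target eigenvalue is simple. The proof of Theorem \ref{main} uses arbitrarily small gaps, and allows ties among the other eigenvalues. It does not cover schemes that are tuned to a known gap or that require a simple spectrum.

\item The results concern recursions \eqref{SA} with one fixed rule $\xi$. They are not memory lower bounds for arbitrary streaming algorithms, which may work in phases or multiply several independent observations in one update. It would be interesting to know how the least dimension depends on the number of observations that $\xi$ may combine.
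\end{enumerate}

\begin{thebibliography}{99}

\bibitem{AL} Z. Allen-Zhu and Y. Li, First efficient convergence for streaming $k$-PCA: a global, gap-free, and near-optimal rate, \emph{FOCS}, 2017.

\bibitem{BDF} A. Balsubramani, S. Dasgupta and Y. Freund, The fast convergence of incremental PCA, \emph{NIPS}, 2013.

\bibitem{Ben} M. Bena\"im, Dynamics of stochastic approximation algorithms, \emph{S\'eminaire de Probabilit\'es XXXIII}, Springer, 1999.

\bibitem{Brockett} R. W. Brockett, Dynamical systems that sort lists, diagonalize matrices, and solve linear programming problems, \emph{Linear Algebra Appl.} 146 (1991).

\bibitem{Chen} J. Chen, Convergence rate of Krasulina estimator, arXiv:1808.09489, 2018.

\bibitem{FZ} T. Fissler and J. F. Ziegel, Higher order elicitability and Osband's principle, \emph{Ann. Statist.} 44 (2016).

\bibitem{Fro} R. Frongillo, Quantum information elicitation, arXiv:2203.07469, 2022.

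\bibitem{FK} R. Frongillo and I. A. Kash, Elicitation complexity of statistical properties, \emph{Biometrika} 108 (2021).

\bibitem{Gromov} M. Gromov, Isoperimetry of waists and concentration of maps, \emph{Geom. Funct. Anal.} 13 (2003).

\bibitem{Jain} P. Jain, C. Jin, S. M. Kakade, P. Netrapalli and A. Sidford, Streaming PCA: matching matrix Bernstein and near-optimal finite sample guarantees for Oja's algorithm, \emph{COLT}, 2016.

\bibitem{KV} R. N. Karasev and A. Yu. Volovikov, Waist of the sphere for maps to manifolds, \emph{Topology Appl.} 160 (2013); arXiv:1102.0647.

\bibitem{Kra} T. P. Krasulina, The method of stochastic approximation for the determination of the least eigenvalue of a symmetrical matrix, \emph{USSR Comput. Math. Math. Phys.} 9 (1969).

\bibitem{OK} E. Oja and J. Karhunen, On stochastic approximation of the eigenvectors and eigenvalues of the expectation of a random matrix, \emph{J. Math. Anal. Appl.} 106 (1985).

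\bibitem{Osband} K. H. Osband, \emph{Providing incentives for better cost forecasting}, Ph.D. thesis, University of California, Berkeley, 1985.

\bibitem{Pem} R. Pemantle, Nonconvergence to unstable points in urn models and stochastic approximations, \emph{Ann. Probab.} 18 (1990).

\bibitem{PRS} T. Pham, A. Rinaldo and P. Sarkar, Streaming PCA: averaging from a geometric perspective, arXiv:2609.23332, 2026.

\bibitem{PX} E. Price and Z. Xun, Spectral guarantees for adversarial streaming PCA, arXiv:2408.10332, 2024.

\bibitem{Sanger} T. D. Sanger, Optimal unsupervised learning in a single-layer linear feedforward neural network, \emph{Neural Networks} 2 (1989).

\bibitem{Shamir} O. Shamir, Fundamental limits of online and distributed algorithms for statistical learning and estimation, \emph{NIPS}, 2014.

\bibitem{WZ} L.-W. Wang and A. Zunger, Solving Schr\"odinger's equation around a desired energy: application to silicon quantum dots, \emph{J. Chem. Phys.} 100 (1994).

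\bibitem{Weng} J. Weng, Y. Zhang and W.-S. Hwang, Candid covariance-free incremental principal component analysis, \emph{IEEE Trans. Pattern Anal. Mach. Intell.} 25 (2003).

\end{thebibliography}

\end{document}
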